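\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\FR}{\operatorname{FR}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\dd}{\mathrm d}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Short proofs of the Fisher--Rao PPO bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lascu, \v{S}i\v{s}ka and Szpruch derive Fisher--Rao PPO (FR--PPO) from a performance bound whose penalty is an occupancy averaged squared total variation distance. We prove this bound in a few lines, by solving one Bellman equation in two ways and applying the Cauchy--Schwarz inequality. The argument covers arbitrary policies on Polish state and action spaces and halves the original constant. A two-state example shows that the new constant is optimal. We also obtain the sublinear and the linear convergence rate of FR--PPO under direct parametrization from a single telescoping sum.
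\end{abstract}

\section{Introduction}
Trust region and proximal methods in reinforcement learning replace the value function by its linearization at the current policy \cite{KL,TRPO,PPO}. To justify this, one has to bound the linearization error. The classical bound is quadratic in the total variation (TV) distance between the old and new policies, but measures that distance at the worst state \cite{Pirotta,TRPO}. The bound of \cite{Achiam} averages the distance over states, but is linear in that average.

Lascu, \v{S}i\v{s}ka and Szpruch \cite[Theorem 3.1]{LSS} found a bound that is both quadratic and averaged. It is their main technical result, and it leads them to the Fisher--Rao (FR) penalty and to the FR--PPO update. Their proof expands two occupancy measures in time and telescopes each difference $P_{\pi'}^n-P_\pi^n$ of kernel powers. It then estimates every term of the resulting double series, splits the estimate into two double series, and resums each of them.

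This paper shows that the expansion can be skipped. The auxiliary measure in their bound is a product of three Markov kernels applied to the initial distribution, and the Bellman equation delivers this product directly.

\subsection{Our contribution}
We give self-contained proofs of the surrogate bound of \cite{LSS} and of its convergence theorem for direct parametrization, with no additional assumptions.
\begin{itemize}
\item We prove a two-sided form of \cite[Theorem 3.1]{LSS} with half the constant (Theorem~\ref{thm:main}). The proof consists of one identity, one pointwise estimate used twice, and Cauchy--Schwarz. In the resulting FR surrogate, the concentrability factor $1+C_\rho$ becomes $\sqrt{C_\rho}$ (Corollary~\ref{cor:FR}).
\item We show that the new constant is optimal for every discount factor in $(0,1)$, and that the auxiliary measure cannot be omitted (Proposition~\ref{prop:sharp}).
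\item We prove policy improvement and both convergence rates of \cite[Theorems 3.5 and 3.6]{LSS} (Theorem~\ref{thm:conv}). The rates are the cases $q=1$ and $q=1-1/\xi$ of one weighted inequality. This removes the Bregman calculus on measures, the change of measure to the occupancy measures of the iterates, and the separate Lyapunov recursion for the linear rate.
\end{itemize}

\subsection{Related work}
The performance difference lemma goes back to \cite{Howard,KL}. The exact formula \eqref{eq:remainder} for the linearization error is also known. It is equivalent to the resolvent identity for occupancy measures used by Achiam et al.\ \cite{Achiam}; see also \cite{DG}, and \cite{Tang} for higher order expansions. The closest statement is that of Gan et al.\ \cite[Lemma 3.1]{Gan}, who write the formula with likelihood ratios. They deduce the worst-state bound with the constant that we obtain \cite[Corollary 3.3]{Gan}. Estimating through $Q_\pi$ rather than $A_\pi$, which accounts for our factor of two, appears already in Pirotta et al.\ \cite{Pirotta}.

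The formula contains the policy difference twice, and these works estimate at least one occurrence uniformly over states. The averaged quadratic bound and its auxiliary measure are due to \cite{LSS}, and we know of no other proof of that bound. Our observation is that, when both occurrences are kept, the formula bounds the error by an integral against a coupling of the two measures in \cite{LSS}.

A second line of work concerns policy mirror descent. In finite spaces FR--PPO is projected $Q$-ascent, whose two rates were proved by Xiao \cite[Theorems 8 and 10]{Xiao}, building on Lan \cite{Lan}. Johnson et al.\ \cite{Johnson} obtain a linear rate free of the mismatch coefficient under a different, adaptive step size rule. The one-step estimates in Appendix~\ref{app:conv} are those of Lan and Xiao, and the contraction factor is Xiao's. Our change there is one of organization: we sum with weights at each state and integrate only once.

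\section{Preliminaries}
This section fixes the notation and records the one fact about value functions that we use.

\subsection{The Fisher--Rao distance on squared densities}
Let $A$ be a Polish space with a reference probability measure $\lambda$. Write $(\cdot,\cdot)_\lambda$ and $\|\cdot\|_\lambda$ for the inner product and norm of $L^2_\lambda(A)$. The probability densities in $L^2_\lambda(A)$ form a nonempty closed convex set $C$. For measures $\mu,\mu'$ with densities $v,v'\in C$, the squared FR distance between the squared densities is
\[
\FR^2(\mu^2,{\mu'}^2)=4\|v-v'\|_\lambda^2 .
\]
With $\TV(\mu,\mu'):=\frac12|\mu-\mu'|(A)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:TVFR}
\TV^2(\mu,\mu')\le\tfrac1{16}\FR^2(\mu^2,{\mu'}^2).
\end{equation}

\subsection{Markov decision processes}
Fix a Polish state space $S$, a transition kernel $P\in\mathcal P(S|S\times A)$, a bounded measurable reward $r$, a discount factor $\gamma\in[0,1)$ and an initial distribution $\rho\in\mathcal P(S)$. Policies are Markov kernels $\pi\in\mathcal P(A|S)$. Those with a density in $C$ at every state form the class $\mathcal P_\lambda(A|S)$.

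We treat kernels as operators on bounded measurable functions. For $h$ on $S$, $f$ on $S\times A$, a bounded signed kernel $\sigma$ from $S$ to $A$, and $\nu\in\mathcal P(S)$, put
\[
Ph(s,a):=\int_S h(s')P(\dd s'|s,a),\qquad
\sigma f(s):=\int_A f(s,a)\sigma(\dd a|s),\qquad
h(\nu):=\int_S h\,\dd\nu .
\]
The state kernel of a policy is $P_\pi:=\pi P$. Its occupancy kernel is the Markov kernel
\[
d^\pi:=(1-\gamma)\sum_{k\ge0}\gamma^kP_\pi^k=(1-\gamma)(I-\gamma P_\pi)^{-1},
\]
and its occupancy measure is $d^\pi_\rho:=\rho\, d^\pi$. The value, action-value and advantage functions are
\[
V_\pi:=\sum_{k\ge0}\gamma^kP_\pi^k\,\pi r,\qquad Q_\pi:=r+\gamma PV_\pi,\qquad A_\pi:=Q_\pi-V_\pi .
\]
Thus $V_\pi=\pi Q_\pi$ and $\|Q_\pi\|_\infty\le\|r\|_\infty/(1-\gamma)$. As in \cite{LSS}, we write $\langle f,\sigma\rangle_\nu:=\frac1{1-\gamma}(\sigma f)(\nu)$.

\begin{lemma}[Performance difference]\label{lem:pd}
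For policies $\pi,\pi'$, let $W:=V_{\pi'}-V_\pi$ and $g:=(\pi'-\pi)Q_\pi=(\pi'-\pi)A_\pi$. Then
\begin{equation}\label{eq:pd}
W=g+\gamma P_{\pi'}W,\qquad\text{that is,}\qquad W=\sum_{k\ge0}\gamma^kP_{\pi'}^kg=\tfrac1{1-\gamma}\,d^{\pi'}g .
\end{equation}
\end{lemma}
The one-line proof is in Appendix~\ref{app:bounds}.

\section{Main results}
We state the surrogate bounds first and the convergence rates afterwards.

\subsection{Surrogate bounds in TV and FR$^2$}
Fix policies $\pi,\pi'$. Let $\sigma:=\pi'-\pi$ and $\Delta(s):=\TV(\pi'(\cdot|s),\pi(\cdot|s))$. Following \cite{LSS}, define a policy $\widehat\pi$ by
\begin{equation}\label{eq:hatpi}
|\sigma|(\dd a|s)=2\Delta(s)\,\widehat\pi(\dd a|s),
\end{equation}
with $\widehat\pi(\cdot|s)$ equal to an arbitrary fixed probability measure where $\Delta(s)=0$. Their auxiliary occupancy measure is
\[
\widetilde d^{\pi,\pi'}_\rho:=(1-\gamma)^2\sum_{k,m\ge0}\gamma^{k+m}\rho P_\pi^kP_{\widehat\pi}P_{\pi'}^m
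=\rho\, d^\pi P_{\widehat\pi}\,d^{\pi'} .
\]
The quantity to be bounded is the linearization error
\[
\mathcal R:=(V_{\pi'}-V_\pi)(\rho)-\langle A_\pi,\pi'-\pi\rangle_{d^\pi_\rho}.
\]

\begin{theorem}[Averaged TV$^2$ bound]\label{thm:main}
For all $\rho\in\mathcal P(S)$ and $\pi,\pi'\in\mathcal P(A|S)$,
\begin{align}
|\mathcal R|
&\le\frac{4\gamma\|r\|_\infty}{(1-\gamma)^3}
\Big(\int_S\Delta^2(s)\,d^\pi_\rho(\dd s)\Big)^{1/2}
\Big(\int_S\Delta^2(s)\,\widetilde d^{\pi,\pi'}_\rho(\dd s)\Big)^{1/2}\label{eq:product}\\
&\le\frac{2\gamma\|r\|_\infty}{(1-\gamma)^3}
\Big[\int_S\Delta^2(s)\,d^\pi_\rho(\dd s)+\int_S\Delta^2(s)\,\widetilde d^{\pi,\pi'}_\rho(\dd s)\Big].\label{eq:sum}
\end{align}
\end{theorem}
Theorem 3.1 of \cite{LSS} is the lower bound on $\mathcal R$ contained in \eqref{eq:sum}, with $4$ in place of $2$.

\paragraph{Proof ideas.}
Equation \eqref{eq:pd} can be solved along $\pi$ as well as along $\pi'$. Solving along $\pi$ produces the linear term and a remainder involving $W$. Substituting the solution along $\pi'$ into that remainder gives a product of kernels in which $\sigma$ occurs twice. Each occurrence contributes a factor $\Delta$, one at a state with law $d^\pi_\rho$ and one at a state with law $\widetilde d^{\pi,\pi'}_\rho$. Appendix~\ref{app:bounds} gives the complete proof.

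\begin{corollary}[FR surrogate]\label{cor:FR}
Suppose that $\widetilde d^{\pi,\pi'}_\rho\le C_\rho\,d^\pi_\rho$ for a finite constant $C_\rho$. Then
\[
|\mathcal R|\le\frac{4\gamma\|r\|_\infty\sqrt{C_\rho}}{(1-\gamma)^3}\int_S\Delta^2(s)\,d^\pi_\rho(\dd s).
\]
If also $\pi,\pi'\in\mathcal P_\lambda(A|S)$, then
\[
|\mathcal R|\le\frac{\gamma\|r\|_\infty\sqrt{C_\rho}}{4(1-\gamma)^3}\int_S\FR^2\big(\pi'(\cdot|s)^2,\pi(\cdot|s)^2\big)\,d^\pi_\rho(\dd s).
\]
\end{corollary}
This gives \cite[Corollaries 3.2 and 3.4]{LSS} with $\sqrt{C_\rho}$ in place of $1+C_\rho$. The next result shows that the short argument loses nothing in the constant of Theorem~\ref{thm:main}.

\begin{proposition}[Sharpness]\label{prop:sharp}
For every $\gamma\in(0,1)$ there are an MDP with two states and two actions, a distribution $\rho$ and a policy $\pi$ with the following properties.
\begin{enumerate}
\item[(i)] If the constant in \eqref{eq:product} or \eqref{eq:sum} is decreased, the resulting lower bound on $\mathcal R$ fails for some $\pi'$.
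\item[(ii)] No finite $M$ satisfies $\mathcal R\ge-M\int_S\Delta^2(s)\,d^\pi_\rho(\dd s)$ for all $\pi'$.
\end{enumerate}
\end{proposition}

\subsection{Convergence under direct parametrization}
Given $\pi^0\in\mathcal P_\lambda(A|S)$ and step sizes $\tau_n>0$, FR--PPO is the iteration
\[
\pi^{n+1}\in\argmax_{\pi\in\mathcal P_\lambda(A|S)}
\Big[\langle A_{\pi^n},\pi-\pi^n\rangle_{d^{\pi^n}_\rho}
-\frac1{8\tau_n}\int_S\FR^2\big(\pi(\cdot|s)^2,\pi^n(\cdot|s)^2\big)\,d^{\pi^n}_\rho(\dd s)\Big].
\]
As in \cite[Appendix C]{LSS}, the integrand is maximized at every state, which fixes the update on null sets too. Let $u^n_s\in C$ be the density of $\pi^n(\cdot|s)$. Completing the square turns the update into the $L^2_\lambda(A)$ projection
\begin{equation}\label{eq:update}
u^{n+1}_s=\Proj_C\Big(u^n_s+\frac{\tau_n}{1-\gamma}A_{\pi^n}(s,\cdot)\Big),\qquad s\in S.
\end{equation}

\begin{theorem}[Improvement and convergence]\label{thm:conv}
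Let $V_n:=V_{\pi^n}$, where $(\pi^n)$ is given by \eqref{eq:update}. Then $V_{n+1}\ge V_n$ on $S$ for all $n\geq0$. For any $\pi\in\mathcal P_\lambda(A|S)$, set
\[
\delta_n:=(V_\pi-V_n)(\rho),\qquad
F_0:=\int_S\FR^2\big(\pi(\cdot|s)^2,\pi^0(\cdot|s)^2\big)\,d^\pi_\rho(\dd s).
\]
\begin{enumerate}
\item[(i)] If $\tau_n\equiv\tau$, then for all $n\ge1$,
\[
\delta_n\le\frac1n\Big(\frac{F_0}{8\tau}+\frac{(V_n-V_0)(d^\pi_\rho)}{1-\gamma}\Big).
\]
\item[(ii)] If $\gamma>0$, $\tau_{n+1}\ge\tau_n/\gamma$ for all $n$, and $d^\pi_\rho\le(1-\gamma)\xi\rho$ for a finite constant $\xi$, then for all $n\ge0$,
\[
\delta_n\le\Big(1-\frac1\xi\Big)^n\Big(\delta_0+\frac{F_0}{8(\xi-1)\tau_0}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Relation to the original rates]
Let $\pi^*$ be an optimal policy with value $V^*$. Since $V_n\le V^*$, part (i) gives
\[
\delta_n\le\frac{F_0+8\tau(V^*-V_0)(d^\pi_\rho)}{8n(1-\gamma)\tau},
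\]
which is the first bound of \cite[Theorem 3.6]{LSS}. The second bound there assumes $\pi^*\in\mathcal P_\lambda(A|S)$ and has $F_0/(\gamma\tau_0)$ as its last term. It follows from part (ii) with $\pi=\pi^*$ and $\xi=(1-\gamma)^{-1}\|\dd d^{\pi^*}_\rho/\dd\rho\|_\infty$, because $(1-\gamma)(\xi-1)\ge\gamma$. Parts of \cite[Appendix C]{LSS} omit the factor $(1-\gamma)^{-1}$ in \eqref{eq:update}. This amounts to replacing $\tau_n$ by $(1-\gamma)\tau_n$, and both deductions remain valid under that convention.
\end{remark}

\section{Limitations and conclusion}
The averaged $\TV^2$ bound follows, with its optimal constant, from the Bellman equation for $V_{\pi'}-V_\pi$ and Cauchy--Schwarz. The same equation and the optimality condition for a projection give both convergence rates. As in \cite{LSS}, the rates concern exact advantages and comparison policies with square integrable densities. We do not treat their parametrized updates or their continuous time limit. Our sharpness claim concerns Theorem~\ref{thm:main} only.

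\appendix
\bigskip
\noindent Appendix~\ref{app:prelim} checks that the objects in the statements are well defined. Appendix~\ref{app:bounds} proves the surrogate bounds and their sharpness, and Appendix~\ref{app:conv} proves the convergence theorem.

\section{Preliminaries on measurability}\label{app:prelim}
\paragraph{The auxiliary policy.}
Let $\mathcal A_0$ be a countable algebra generating the Borel sets of $A$. Approximating a Hahn decomposition by sets of $\mathcal A_0$ gives
\[
|\sigma|(B|s)=\sup_{G\in\mathcal A_0}\big[\sigma(B\cap G|s)-\sigma(B\setminus G|s)\big]
\]
for every Borel set $B$. The right side is measurable in $s$, so $\Delta$ is measurable and $\widehat\pi$ is a policy.

\paragraph{The iterates.}
The space $L^2_\lambda(A)$ is separable and bounded functions are dense in it. Hence a map $s\mapsto v_s\in L^2_\lambda(A)$ is Borel exactly when $s\mapsto(v_s,h)_\lambda$ is measurable for every bounded measurable $h$. This holds for the densities of any policy in $\mathcal P_\lambda(A|S)$, and by Fubini's theorem for $s\mapsto A_\pi(s,\cdot)$. Since $\Proj_C$ is continuous, \eqref{eq:update} defines a sequence in $\mathcal P_\lambda(A|S)$. The FR distances we integrate are therefore measurable in $s$.

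\section{Performance bounds}\label{app:bounds}
\subsection{Performance difference: Lemma~\ref{lem:pd}}
\begin{proof}[Proof of Lemma~\ref{lem:pd}]
We have $W=\pi'Q_{\pi'}-\pi Q_\pi=g+\pi'(Q_{\pi'}-Q_\pi)=g+\gamma P_{\pi'}W$. Now invert $I-\gamma P_{\pi'}$.
\end{proof}

\subsection{The averaged TV$^2$ bound: Theorem~\ref{thm:main}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $P_{\pi'}=P_\pi+\sigma P$, equation \eqref{eq:pd} also reads
\[
(I-\gamma P_\pi)W=g+\gamma\,\sigma PW.
\]
Apply $(I-\gamma P_\pi)^{-1}=\frac1{1-\gamma}d^\pi$ and integrate against $\rho$. The term $g$ yields $\langle A_\pi,\pi'-\pi\rangle_{d^\pi_\rho}$, so
\begin{equation}\label{eq:remainder}
\mathcal R=\frac{\gamma}{1-\gamma}(\sigma PW)(d^\pi_\rho)
=\frac{\gamma}{(1-\gamma)^2}\big(\sigma P\,d^{\pi'}\sigma Q_\pi\big)(d^\pi_\rho),
\end{equation}
where the second equality uses $W=\frac1{1-\gamma}d^{\pi'}\sigma Q_\pi$ from \eqref{eq:pd}.

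By \eqref{eq:hatpi}, $|\sigma f|\le2\Delta\cdot\widehat\pi|f|$ for every bounded measurable $f$. Using this for both occurrences of $\sigma$ in \eqref{eq:remainder} gives
\[
|\mathcal R|\le\frac{4\gamma\|Q_\pi\|_\infty}{(1-\gamma)^2}
\int_S\int_S\Delta(s)\Delta(s')\,(P_{\widehat\pi}d^{\pi'})(\dd s'|s)\,d^\pi_\rho(\dd s).
\]
The measure in this double integral has marginals $d^\pi_\rho$ and $\widetilde d^{\pi,\pi'}_\rho$. Hence Cauchy--Schwarz and $\|Q_\pi\|_\infty\le\|r\|_\infty/(1-\gamma)$ give \eqref{eq:product}, and $2\sqrt{xy}\le x+y$ gives \eqref{eq:sum}.
\end{proof}

\subsection{The FR surrogate: Corollary~\ref{cor:FR}}
\begin{proof}[Proof of Corollary~\ref{cor:FR}]
The second integral in \eqref{eq:product} is at most $C_\rho$ times the first. This proves the first bound, and \eqref{eq:TVFR} then gives the second.
\end{proof}

\subsection{Sharpness: Proposition~\ref{prop:sharp}}
\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
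Let $S=A=\{-1,1\}$. Action $a$ earns reward $a$ and leads to state $a$. Let $\rho$ be the point mass at $-1$, and let $\pi$ play $a=s$ in state $s$. Then $\|r\|_\infty=1$, $d^\pi_\rho=\rho$ and $Q_\pi(s,a)=a/(1-\gamma)$.

Let $\pi'$ play $a=-s$ with probability $\alpha$ in state $-1$ and with probability $\beta$ in state $1$. Then $\Delta(-1)=\alpha$ and $\Delta(1)=\beta$, while $g(-1)=2\alpha/(1-\gamma)$ and $g(1)=-2\beta/(1-\gamma)$. By \eqref{eq:pd}, the number $w:=W(1)-W(-1)$ satisfies
\[
w=-\frac{2(\alpha+\beta)}{1-\gamma}+\gamma(1-\alpha-\beta)w .
\]
The first equality in \eqref{eq:remainder} now gives
\[
\mathcal R=\frac{\gamma\alpha w}{1-\gamma}
=-\frac{2\gamma\alpha(\alpha+\beta)}{(1-\gamma)^2\big(1-\gamma+\gamma(\alpha+\beta)\big)} .
\]
For (i), take $\beta=\alpha\downarrow0$. The right sides of \eqref{eq:product} and \eqref{eq:sum} both equal $4\gamma\alpha^2/(1-\gamma)^3$, and the ratio of $-\mathcal R$ to this number tends to $1$. For (ii), take $\beta=1$ and $\alpha\downarrow0$. Then $\mathcal R/\alpha\to-2\gamma/(1-\gamma)^2$, whereas $\int_S\Delta^2(s)\,d^\pi_\rho(\dd s)=\alpha^2$.
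\end{proof}

\section{Direct policy updates: Theorem~\ref{thm:conv}}\label{app:conv}
We use the characterization of the projection onto a closed convex set: $(x-\Proj_Cx,\,v-\Proj_Cx)_\lambda\le0$ for all $x\in L^2_\lambda(A)$ and $v\in C$.

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Applied to \eqref{eq:update}, this gives, for all $s\in S$ and $v\in C$,
\begin{equation}\label{eq:proj}
\frac{\tau_k}{1-\gamma}\big(A_{\pi^k}(s,\cdot),v-u^{k+1}_s\big)_\lambda
\le\big(u^{k+1}_s-u^k_s,v-u^{k+1}_s\big)_\lambda
\le\tfrac12\|v-u^k_s\|_\lambda^2-\tfrac12\|v-u^{k+1}_s\|_\lambda^2 .
\end{equation}

\emph{Improvement.} The choice $v=u^k_s$ shows that $g_k:=(\pi^{k+1}-\pi^k)A_{\pi^k}\ge0$. All terms of the series in \eqref{eq:pd} are then nonnegative, so $V_{k+1}-V_k\ge g_k\ge0$.

\emph{One weighted sum.} Now let $v=u_s$ be the density of $\pi(\cdot|s)$, and put $E_k(s):=\frac12\|u_s-u^k_s\|_\lambda^2$. By $V_{k+1}-V_k\ge g_k$ and \eqref{eq:proj},
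\[
(\pi-\pi^k)A_{\pi^k}-(V_{k+1}-V_k)\le(\pi-\pi^{k+1})A_{\pi^k}\le\frac{1-\gamma}{\tau_k}(E_k-E_{k+1}).
\]
Let $q\in(0,1]$ be such that $q^{-k}/\tau_k$ is nonincreasing in $k$. Multiply by $q^{-k}$ and sum over $0\le k<n$. Since every $E_k$ is nonnegative, the right side sums to at most $(1-\gamma)E_0/\tau_0$. Integrate against $d^\pi_\rho/(1-\gamma)$. By \eqref{eq:pd}, this turns $(\pi-\pi^k)A_{\pi^k}$ into $\delta_k$, and so
\begin{equation}\label{eq:weighted}
\sum_{k=0}^{n-1}q^{-k}\Big[\delta_k-\frac{(V_{k+1}-V_k)(d^\pi_\rho)}{1-\gamma}\Big]\le\frac{F_0}{8\tau_0}.
\end{equation}

\emph{Sublinear rate.} Take $q=1$. Since $\delta_k\ge\delta_n$ for $k<n$, the left side of \eqref{eq:weighted} is at least $n\delta_n-(V_n-V_0)(d^\pi_\rho)/(1-\gamma)$. This proves (i).

\emph{Linear rate.} Take $q=1-1/\xi$. Comparing total masses in $d^\pi_\rho\le(1-\gamma)\xi\rho$ gives $(1-\gamma)\xi\ge1$, so $q\ge\gamma$ and $q^{-k}/\tau_k$ is nonincreasing. Since $V_{k+1}-V_k\ge0$, the bracket in \eqref{eq:weighted} is at least
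\[
\delta_k-\xi(\delta_k-\delta_{k+1})=(\xi-1)\big(q^{-1}\delta_{k+1}-\delta_k\big).
\]
The left side of \eqref{eq:weighted} is therefore at least $(\xi-1)(q^{-n}\delta_n-\delta_0)$. This proves (ii).
\end{proof}

\end{document}
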